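# Correlated Negative Curvature Fails with Two Layers and Returns with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients can replace injected noise at a saddle point if they vary along the leftmost eigenvector of the Hessian. This condition is proved for half-spaces, and experiments have suggested that it holds for neural networks regardless of width and depth. We show that the number of layers matters, and not monotonically. With two layers, the variance along this eigenvector is bounded by the contribution of a single hidden unit. At a standard initialization it is asymptotically much smaller than that of isotropic noise. With $L\ge3$ layers and orthogonal initialization, its limiting share jumps from zero to a constant at an explicit threshold. At every saddle of a linear network with $L\geq 3$ layers and weight decay, a direction of curvature $\lambda<0$ carries variance of order at least $|\lambda|^{2+2/(L-2)}$. Plain SGD therefore reaches a second-order stationary point of such networks in a number of steps that does not depend on their widths.

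## 1 Introduction

We consider stochastic gradient descent (SGD) for the problem

$$\min_{w\in\mathbb R^d}\ \big[f(w):=\mathbf E_z f_z(w)\big],\qquad w_{t+1}=w_t-\eta\nabla f_{z_t}(w_t),\tag{1}$$

where $f_z$ is the loss of a network with $L$ weight layers on the example $z$. A point is $(\epsilon,\epsilon)$-second-order stationary if $\|\nabla f(w)\|\le\epsilon$ and $\nabla^2f(w)\succeq-\epsilon I$.

**Correlated negative curvature.** Let $v$ be a *leftmost eigenvector* of $\nabla^2f(w)$, that is, a unit eigenvector for its smallest eigenvalue $\lambda$. Daneshmand, Kohler, Lucchi and Hofmann (2018) showed that SGD escapes saddles without injected noise if $\mathbf E\langle\nabla f_z(w),v\rangle^2$ is bounded below. They called this condition correlated negative curvature (CNC). For half-spaces ($L=1$) they proved a lower bound of order $\lambda^2$ whenever $\lambda<0$.

For networks with random weights, they measured a normalized version of this quantity, reported that it depends on neither width nor depth, and left a proof to future work. When $\lambda<0$, we accordingly define the share

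$$\mu(w):=\frac{\mathbf E\langle\nabla f_z(w),v\rangle^2}{\mathbf E\|\nabla f_z(w)\|^2}.\tag{2}$$

Isotropic noise has share $1/d$. Normalizing each gradient separately, as in their experiments, changes (2) by at most the squared ratio of the largest to the smallest gradient norm.

There is a reason to doubt CNC for networks. Stochastic gradients lie in the range of the Gauss–Newton matrix, which is a positive semidefinite summand of the Hessian. The leftmost eigenvector should therefore avoid the noise whenever the architecture allows it. This leads to our question: *how many layers does it take to prevent this?*

| Model | Location | Noise along $v$ |
|---|---|---|
| $L=1$ (Daneshmand et al., 2018) | all weights | second moment $\gtrsim\lambda^2$ |
| $L=2$, any smooth activation (Theorem 1) | all weights | bounded by one hidden unit |
| $L=2$, sigmoid-like (Corollary 1) | fan-in initialization | $\mu=O(m^{-3})$ |
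| $L=2$, linear and wide (Proposition 1) | all weights | variance $0$ |
| $L\ge3$, tanh-like (Theorem 2) | orthogonal initialization | $\mu=\Theta(1)$ above a threshold, $\mu\to0$ below it |
| $L\ge3$, linear, weight decay (Theorem 3) | all saddles | variance $\gtrsim\lvert\lambda\rvert^{2+2/(L-2)}$ |

*Table 1: CNC as a function of depth. The hidden width is $m$.*

**Contributions.** First, we prove that with two layers the reported independence of width cannot persist as the width grows. Second, we identify a regime in which it does hold for every $L\ge3$, and we compute the boundary of that regime. Third, we prove CNC with the optimal exponent at the saddles of deep linear networks. To our knowledge, this is the first width-independent proof of CNC for the sampling noise of a multilayer network. Finally, we derive a width-independent second-order guarantee for plain SGD on these networks. Complete proofs are in the appendices.

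## 2 Background & Related Work

**Escaping saddles.** Injected isotropic noise gives second-order guarantees with some dependence on the dimension (Ge et al., 2015; Fang et al., 2019; Jin et al., 2021). Analyses of unperturbed methods assume CNC or a variant of it (Staib et al., 2019; Vlaski & Sayed, 2022). Our subject is the validity of that assumption.

**Noise and curvature in networks.** The alignment of SGD noise with the Gauss–Newton matrix is well documented (Wu et al., 2022). The work closest to our negative results is that of Jacot et al. (2020), who show that the two summands of the Hessian become orthogonal, in the sense of spectral moments, at infinite width. We treat the extreme eigenvector at finite width and arbitrary weights. We use the block structure of two-layer Hessians, which also appears in Richards & Rabbat (2021).

It is also known that dead or duplicated units create saddles with noise-free directions (Chen et al., 2023; Ziyin et al., 2023). Theorem 1 requires no such degeneracy.

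**Deep linear networks.** Their critical points were studied by Baldi & Hornik (1989), Kawaguchi (2016) and Achour et al. (2024), and with weight decay by Chen et al. (2025). These works determine which critical points have negative curvature. We bound the noise in every direction of negative curvature. Our proofs use the balancedness relations of Arora et al. (2018) and the idea of rounding a nearly balanced network to a balanced one (Razin & Cohen, 2020).

## 3 Networks with Two Layers

In Sections 3 and 4, $\mathbf E$ averages over a finite training set. Let $f_z(w)$ be the squared loss $\frac12\|h(w;x)-y\|^2$ or the softmax cross-entropy of the network output $h(w;x)$. Write $J$ for the Jacobian of $h$ in $w$. Write $r$ and $S$ for the gradient and Hessian of the loss in $h$. Then

$$\nabla^2f=G+D,\qquad G=\mathbf E[J^\top SJ],\qquad D=\mathbf E\Big[\sum_i r_i\nabla^2h_i\Big].$$

For both losses, $0\preceq S\preceq I$ and $r$ lies in the range of $S$. Let $s_0$ be the smallest nonzero eigenvalue of $S$ over the training set. It equals one for the squared loss. For the cross-entropy it is at least the smallest predicted probability. With $r_{\max}=\max_z\|r\|$, Cauchy–Schwarz gives

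$$\mathbf E\langle\nabla f_z,v\rangle^2\le\frac{r_{\max}^2}{s_0}\,v^\top Gv.\tag{3}$$

Throughout, $\|\cdot\|$ denotes the operator norm of a matrix and the Euclidean norm of a parameter vector.

**Lemma 1.** *Let $G\succeq0$ have smallest nonzero eigenvalue $\kappa$, and let $D$ be symmetric. Let $v$ be a leftmost eigenvector of $G+D$ with negative eigenvalue, and let $u$ be any leftmost eigenvector of $D$. Then*

$$v^\top Gv\le\min\Big\{1,\frac{6\|D\|^2}{\kappa^2}\Big\}\,u^\top Gu\qquad\text{and}\qquad v^\top Gv\le\frac{2\|D\|^2}{\kappa}.$$

Now let $h(w;x)=\sum_{j=1}^m a_j\,\sigma(u_j^\top x)$ with $\sigma\in C^2$. Let $J_j$ be the Jacobian with respect to the parameters $(a_j,u_j)$ of unit $j$.

**Theorem 1.** *For every training set and every $w$ with $\lambda<0$, each leftmost eigenvector satisfies*

$$\mathbf E\langle\nabla f_z(w),v\rangle^2\le\frac{r_{\max}^2}{s_0}\,\min\Big\{1,\frac{6\|D\|^2}{\kappa^2}\Big\}\,\max_j\mathbf E\|J_j\|^2 .$$

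*Proof.* Mixed second derivatives of $h$ between different units vanish, so $D$ is block diagonal. It therefore has a leftmost eigenvector $u$ supported on one unit $j$, and $u^\top Gu\le\mathbf E\|J_j\|^2$. Apply Lemma 1 and (3). ∎

To interpret this bound, note that

$$\|J_j\|^2\le\sigma(u_j^\top x)^2+\sigma'(u_j^\top x)^2\|a_j\|^2\|x\|^2,\qquad \|\nabla f_z\|^2\ge\|r\|^2\sum_j\sigma(u_j^\top x)^2 .$$

Suppose that the data, outputs and individual weights are bounded, and that the average of $\|r\|^2\sigma(u_j^\top x)^2$ over examples and units is bounded below. Then $\mu=O(1/m)$, whatever the size of the training set. At the usual initialization the decay is faster.

**Corollary 1.** *Fix a training set, and let $\sigma,\sigma',\sigma''$ be bounded. Draw the $u_j$ independently from a fixed law for which the matrix $\big(\mathbb E_u\,\sigma(u^\top x_i)\sigma(u^\top x_k)\big)_{ik}$ is positive definite. Independently, let the entries of the $a_j$ be $m^{-1/2}$ times i.i.d. variables from a fixed centered law of finite variance. Then, on the event $\lambda<0$, we have $\mu=O_P(m^{-3})$.*

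Isotropic noise has share $\Theta(m^{-1})$ in this setting.

**Remark.** Depth alone does not restore CNC. In the neural tangent parametrization at fixed depth, with smooth activations and Gaussian initialization, $\|\nabla^2h\|=\tilde O(m^{-1/2})$ with high probability (Liu et al., 2020). If the tangent kernel stays well conditioned, the second bound of Lemma 1 gives $\mu=\tilde O(1/m)$.

## 4 Deep Networks at Initialization

Consider the network

$$h(w;x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))$$

with scalar output, hidden width $m$ and squared loss. We assume that $\sigma\in C^2$ has bounded first and second derivatives, with $\sigma(0)=0$ and $\sigma'(0)=1$. The standard example is $\tanh$.

We use orthogonal initialization (Saxe et al., 2014). The matrix $W_1$ has orthonormal columns, $W_2,\dots,W_{L-1}$ are orthogonal, and $W_L$ is a unit row vector. All are independent and Haar distributed.

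The training set is fixed and whitened, so that $\mathbf E[xx^\top]=I_p$. Write $\mathbf E[yx]=b\,e$ with $\|e\|=1$ and $b>0$.

**Parameters.** Define

$$\psi(\varphi)=(L-2)\sin\varphi-\cos\varphi\,\cot(L\varphi),\qquad \varphi_L=\arcsin\Big(\sqrt2\,\sin\frac{\pi}{4L-2}\Big),\qquad b_L=\frac{\sqrt2}{\psi(\varphi_L)}.$$

For $L=2$ the denominator of $b_L$ vanishes. For $L\ge3$ the thresholds are positive and uniformly bounded. Numerically, $b_3\approx5.85$, $b_4\approx4.09$, and $b_L$ tends to about $2.30$ as $L\to\infty$.

**Theorem 2.** *Fix $L\ge3$ and let $m\to\infty$.*

1. *If $b<b_L$, then $\mu=O_P(\log m/m)$.*
2. *If $b>b_L$, then $\mu$ converges in probability to a constant satisfying*

$$\mu_\infty\ \ge\ \frac16\cdot\frac{\mathbf E[y^2\langle x,e\rangle^2]}{\mathbf E[y^2\|x\|^2]} .$$

**Remark.** The last bound involves neither width nor depth, which is the behavior that Daneshmand et al. proposed. The same proof applies to the centered variance, with $\operatorname{Var}(y\langle x,e\rangle)$ in the numerator.

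**Proof sketch.** Asymptotically, the Hessian splits into small blocks. All but a bounded number of the nonzero blocks are identical and noise-free. A middle layer interacts with both earlier and later layers, and its weight in the direction of the gradient takes part in both interactions. This fuses two blocks into a larger one with more negative curvature.

The Gauss–Newton term penalizes the fused block, but for $b>b_L$ that block still contains the smallest eigenvalue. This resembles the outlier transition of Baik et al. (2005), although here the overlap jumps at the threshold. A two-layer network has no middle layer, so no fusion occurs.

## 5 Saddles of Deep Linear Networks

Convergence proofs need CNC near saddles, which random weights do not probe. We now take

$$f_z(w)=\ell_z(\Theta)+\frac\alpha2\|w\|^2,\qquad\Theta=W_L\cdots W_1\in\mathbb R^{k\times p},$$

with $\alpha\ge0$ and arbitrary hidden widths. Put $\ell=\mathbf E\ell_z$ and $R=\nabla\ell(\Theta)$.

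**Assumption 1.** *The function $\ell$ is convex and $C^2$. There is $\gamma_0>0$ such that $\operatorname{Var}\langle\nabla\ell_z(\Theta),X\rangle\ge\gamma_0\|X\|_F^2$ for all $\Theta,X\in\mathbb R^{k\times p}$.*

Least squares satisfies this assumption if $\mathbf E[xx^\top]\succeq I$ and $\operatorname{Cov}(y\mid x)\succeq\gamma_0I$. The assumption does not involve the network. In parameter space, the noise covariance has rank at most $kp$ however large $d$ is. With two layers, it misses the leftmost eigenvector entirely.

**Proposition 1.** *Consider least squares with $\mathbf E[xx^\top]\succ0$, $L=2$ and hidden width $m>k+p$. At every $w$ with $\lambda<0$, every leftmost eigenvector satisfies $\operatorname{Var}\langle\nabla f_z(w),v\rangle=0$.*

Call $w$ *balanced* if $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l<L$. If $\alpha>0$, every critical point is balanced.

**Theorem 3.** *Let Assumption 1 hold, let $L\ge3$, and let $w$ be a balanced critical point. Then every unit vector $v$ with $\lambda:=v^\top\nabla^2f(w)v<0$ satisfies*

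$$\operatorname{Var}\langle\nabla f_z(w),v\rangle\ \ge\ \gamma_0\,L\,\Big(\frac{|\lambda|}{L\|R\|}\Big)^{2+\frac{2}{L-2}} .$$

*The exponent cannot be lowered over this class of problems, even for leftmost eigenvectors.*

The exponent is $4$ for three layers. As the depth grows it decreases to the half-space exponent $2$. If the constants are allowed to depend on $\alpha>0$, the exponent is $2$ for every $L\ge3$, and the bound extends to nearly critical points (Lemma 3). This yields a convergence result.

**Theorem 4.** *Let Assumption 1 hold, with $L\ge3$ and $\alpha>0$. Suppose that $\ell_z\ge0$, and that $\ell_z$ and its first three derivatives are bounded on bounded sets, uniformly in $z$. Fix $r_0>0$ and $\delta\in(0,1)$.*

*For every $\epsilon\in(0,1)$ there are a step size $\eta$ and integers $N$ and $T=O(\epsilon^{-14}\log^8(2/\epsilon))$, all independent of the hidden widths, with the following property. Run (1) with i.i.d. examples from any $w_0$ with $\|w_0\|\le r_0$. Then a point drawn uniformly from $w_0,w_N,\dots,w_{T-N}$ is $(\epsilon,\epsilon)$-second-order stationary with probability at least $1-\delta$.*

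**Remarks.** Theorem 4 is false for $L=2$. SGD never leaves $w_0=0$, which is a strict saddle when $\|\nabla\ell(0)\|>\alpha$. For $L\ge3$ the origin is a local minimum, so the theorem does not promise global optimality. We have not optimized the power of $\epsilon$, and methods that inject noise achieve better powers.

**Proof sketch of Theorem 3.** In singular coordinates, the Hessian decouples over pairs of singular values, apart from its convex part. Each pair contributes a term that is visible in the network output, plus a Toeplitz form in the layer index. The symbol of this Toeplitz form has modulus one, so weight decay compensates for it. A pair of zero singular values is invisible in the output, but its coupling is a product of $L-2$ zeros. It vanishes once $L\ge3$.

## 6 Conclusion

CNC holds for half-spaces, degrades with width in two-layer networks, and can hold independently of width once there is a middle layer. Our positive results cover all saddles of deep linear networks with weight decay. They also cover nonlinear networks at an initialization where these are close to linear. They do not cover the saddles of nonlinear deep networks, where dead and duplicated units remain an obstruction. Whether SGD avoids those saddles from a typical initialization is a natural next question.

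# Appendix

## A Preliminaries

For a linear network and a direction $V=(V_1,\dots,V_L)$, write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$. The first- and second-order changes of $\Theta$ are

$$\Theta_1=\sum_lW_{L:l+1}V_lW_{l-1:1},\qquad\Theta_2=\sum_{l<k}W_{L:k+1}V_kW_{k-1:l+1}V_lW_{l-1:1}.$$

Consequently,

$$\nabla^2f[V,V]=\nabla^2\ell[\Theta_1,\Theta_1]+Q(V),\qquad Q(V):=2\langle R,\Theta_2\rangle+\alpha\|V\|^2,\tag{4}$$

$$\operatorname{Var}\langle\nabla f_z,V\rangle=\operatorname{Var}\langle\nabla\ell_z,\Theta_1\rangle.\tag{5}$$

The gradient blocks are $\nabla_lf=W_{L:l+1}^\top RW_{l-1:1}^\top+\alpha W_l$. They satisfy

$$W_{l+1}^\top\nabla_{l+1}f-\nabla_lf\,W_l^\top=\alpha\big(W_{l+1}^\top W_{l+1}-W_lW_l^\top\big).\tag{6}$$

## B Analysis of Two Layers

**Proof of Lemma 1.** The extremality of $v$ and of $u$ gives

$$v^\top Gv+v^\top Dv\le u^\top Gu+u^\top Du\le u^\top Gu+v^\top Dv.$$

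Hence $v^\top Gv\le u^\top Gu$.

Next, set $\tilde D=D-\lambda_{\min}(D)I$ and $\Delta=\lambda_{\min}(G+D)-\lambda_{\min}(D)$. Then

$$0\preceq\tilde D\preceq2\|D\|I,\qquad 0\le\Delta\le\|D\|,\qquad Gv=(\Delta I-\tilde D)v.$$

The number $x=v^\top\tilde Dv$ lies in $[0,\Delta]$. Therefore

$$\kappa\,v^\top Gv\le\|Gv\|^2\le\Delta^2+(2\|D\|-2\Delta)x\le2\|D\|\Delta.\tag{7}$$

Since $\Delta\le\|D\|$, this proves the second claim.

Let $P$ be the projector onto the range of $G$, and put $\vartheta=\|Pu\|^2\le u^\top Gu/\kappa$. Test $G+\tilde D\succeq\Delta I$ on $u-Pu$. Because $\tilde Du=0$, we obtain

$$\Delta(1-\vartheta)\le(Pu)^\top\tilde D(Pu)\le2\|D\|\vartheta.$$

Thus $\Delta\le3\|D\|\vartheta$. Inserting this into (7) finishes the proof. ∎

**Proof of Corollary 1.** The outputs on the $n$ training points have bounded second moments. Hence $r_{\max}$ and $1/s_0$ are $O_P(1)$. Since $\sum_j\|a_j\|^2=O_P(1)$, both $\max_j\mathbf E\|J_j\|^2$ and the norm of the block diagonal matrix $D$ are $O_P(1)$.

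Let $\Phi=(\sigma(u_j^\top x_i))_{ij}$. By the law of large numbers, there is $c>0$ such that $\Phi\Phi^\top\succeq cmI$ with probability tending to one. The Jacobian $\mathbf J$ stacked over the training set then satisfies $\mathbf J\mathbf J^\top\succeq\Phi\Phi^\top\otimes I\succeq cmI$. It follows that

$$\kappa\ge cms_0/n,\qquad\mathbf E\|\nabla f_z\|^2\ge cm\,r_{\max}^2/n.$$

Theorem 1 now gives $\mu=O_P(m^{-3})$. ∎

**Proof of Proposition 1.** Let $G$ and $D$ represent the two terms of (4). We have

$$Q(V)=2\langle R,V_2V_1\rangle+\alpha\|V\|^2\ge(\alpha-\|R\|)\|V\|^2.$$

Let $(a,c)$ be a top pair of left and right singular vectors of $R$. For any unit vector $q$, equality holds at $V_1=qc^\top/\sqrt2$ and $V_2=-aq^\top/\sqrt2$. Since $m>k+p$, we can choose $q$ with $W_2q=0$ and $W_1^\top q=0$.

This gives a leftmost eigenvector $u$ of $D$ with $Gu=0$. Lemma 1 forces $v^\top Gv=0$, so $\Theta_1(v)=0$. The claim follows from (5). ∎

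## C Proof of Theorem 2

**Part 1: Reduction to a linear network.** Put $\varepsilon_m=\sqrt{\log m/m}$ and fix a training input $x$. For $l<L$, the vectors $p_l=W_{l:1}x$ and $q_l=W_{L:l+1}^\top$ are each uniform on a sphere of fixed radius. Their sup-norms are therefore $O_P(\varepsilon_m)$.

Let $\tilde p_l$ be the actual preactivations. Then $\tilde p_1=p_1$ and

$$\|\tilde p_{l+1}-p_{l+1}\|\le C\|\tilde p_l-p_l\|+C\|p_l\|_\infty\|p_l\|.$$

By induction, $\tilde p_l$ and $\sigma(\tilde p_l)$ are within $O_P(\varepsilon_m)$ of $p_l$ in Euclidean norm. In particular, $\operatorname{diag}\sigma'(\tilde p_l)=I+O_P(\varepsilon_m)$ in operator norm. The backpropagated vectors $\tilde q_l=\partial h/\partial\sigma(\tilde p_l)$ are then within $O_P(\varepsilon_m)$ of $q_l$.

By the chain rule, the first two derivatives of $h$ in a unit direction $V$ consist of two kinds of terms.

- The terms of the linear network appear with the matrices $\operatorname{diag}\sigma'(\tilde p_l)$ inserted and with $p_l$ replaced by $\sigma(\tilde p_l)$.
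- The second derivative also contains $\sum_{l,j}\tilde q_{l,j}\,\sigma''(\tilde p_{l,j})\,\dot p_{l,j}^2$, where $\dot p_l$ is the derivative of $\tilde p_l$ along $V$. This sum is $O_P(\varepsilon_m)$, because $\|\dot p_l\|\le C$ and $\|\tilde q_l\|_\infty=O_P(\varepsilon_m)$.

So the sample gradients and the Hessian are within $O_P(\varepsilon_m)$ of those of the linear network.

We next project $W_L$ orthogonally to the range of $W_{L-1:1}$ and renormalize it. This changes $W_L$ by $O_P(m^{-1/2})$ and makes $\Theta=0$. Let $H_0$ be the Hessian of the resulting linear network.

**Part 2: Block decomposition.** Index the inputs by $1,\dots,p$, the hidden units by $0,\dots,m-1$, and the output by $0$. After orthogonal changes of basis, $e=e_1$, the matrix $W_1$ is the coordinate embedding, the middle matrices equal $I$, and $W_L=e_0^\top$. By (4),

$$H_0[V,V]=\sum_{j=1}^p\Theta_1(j)^2-2b\sum_{j=0}^{m-1}\sum_{l<k}V_k(0,j)V_l(j,1),\qquad\Theta_1(j)=\sum_lV_l(0,j).$$

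Moreover, $\langle\nabla f_z,V\rangle=-y\langle\Theta_1,x\rangle$ and $\|\nabla f_z\|^2=Ly^2\|x\|^2$.

Let $\Lambda$ be the $L\times L$ matrix with $\Lambda_{kl}=\mathbf 1\{l<k\}$. Its norm is that of the triangular matrix of ones of order $L-1$, which has the classical value

$$\nu=\frac1{2\sin\frac{\pi}{4L-2}}.$$

For each $j\ge2$, the variables $V_l(0,j)$ and $V_l(j,1)$ form a block of $H_0$. Its eigenvalues are at least $-b\nu$, and any vector attaining this value has $\Theta_1=0$. The value is attained when $j>p$.

The only other nonzero block consists of $t_l=V_l(0,1)$, $a_l=V_l(1,1)$ and $c_l=V_l(0,0)$, where we set $a_L=c_1=0$. Its quadratic form is

$$(\mathbf 1^\top t)^2-2b\,(t^\top\Lambda a+c^\top\Lambda t).$$

**Part 3: The fused block.** We look for eigenvalues $-b\theta$ of this block with $\theta\ge\nu$. The eigenvalue equations are $a=\Lambda^\top t/\theta$, $c=\Lambda t/\theta$ and

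$$Mt=\theta^2t+\frac\theta b(\mathbf 1^\top t)\mathbf 1,\qquad M=\Lambda\Lambda^\top+\Lambda^\top\Lambda,\qquad M_{kl}=L-1-|k-l|.\tag{8}$$

Write $\theta=1/(\sqrt2\sin\varphi)$. The condition $\theta\ge\nu$ becomes $0<\varphi\le\varphi_L$. For $L\ge3$,

$$\sin\varphi_L\le\frac{\sqrt2\pi}{4L-2}<\frac3{2L}\le\sin\frac\pi{2L},$$

so $L\varphi<\pi/2$.

Taking second differences in (8) gives $\theta^2(t_{l+1}-2t_l+t_{l-1})=-2t_l$ for $1<l<L$. Hence $t_l$ is a combination of $\cos((2l-L-1)\varphi)$ and $\sin((2l-L-1)\varphi)$. Equation (8) is invariant under $l\mapsto L+1-l$, so each of the two parts must solve it separately.

*The sine solution.* Here $\mathbf 1^\top t=0$. Subtracting the first row of (8) from the second gives $\theta^2(t_2-t_1)=-2t_1$. Extend the sine formula to $l=0$ and compare with the recurrence. This yields $t_0=t_1$, that is, $\cos(L\varphi)=0$, which is impossible.

*The cosine solution.* Here $\mathbf 1^\top t=\sin(L\varphi)/\sin\varphi$. The vector $Mt-\theta^2t$ is symmetric and has zero second differences, so it is constant. Using $(Mt)_1+(Mt)_L=(L-1)\mathbf 1^\top t$, we find that this constant is

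$$\tfrac12\big(L-2-\cot\varphi\,\cot(L\varphi)\big)\,\mathbf 1^\top t.$$

Thus (8) holds exactly when $\psi(\varphi)=\sqrt2/b$.

The function $\psi$ increases strictly from $-\infty$ on $(0,\varphi_L]$. For $L=3$, we have $\psi(\varphi_3)\approx0.24$. For $L\ge4$, the bound $\sin x\ge0.99x$ on $[0,\pi/14]$ gives $(L-2)\sin\varphi_L\ge0.628$ and $L\varphi_L\ge1.09$. Hence $\psi(\varphi_L)\ge0.628-\cot(1.09)>0.1$.

It follows that for $b<b_L$ the fused block has no eigenvalue at or below $-b\nu$. For $b>b_L$ it has exactly one, which is simple and strictly below $-b\nu$.

**Part 4: The overlap.** Let $b>b_L$, and let $V=(t,a,c)$ be the cosine eigenvector. By (8),

$$\|V\|^2=\|t\|^2+\frac{t^\top Mt}{\theta^2}=2\|t\|^2+\frac{(\mathbf 1^\top t)^2}{b\theta}.$$

Since $0<t_l\le1$, we have $\|t\|^2\le\mathbf 1^\top t$. Also $\mathbf 1^\top t\ge2L/\pi$ and

$$\frac{L}{b\theta}=L\sin\varphi\;\psi(\varphi)\le(L\varphi)^2\le\frac{\pi^2}4.$$

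Therefore

$$\frac{(\mathbf 1^\top t)^2}{L\|V\|^2}\ge\frac1{\pi+\pi^2/4}>\frac16.$$

For this eigenvector $\Theta_1=(\mathbf 1^\top t)e_1$, so the linear network satisfies the bound claimed in the second part. If instead $b<b_L$, then $\Theta_1=0$ on the whole leftmost eigenspace of $H_0$.

For $m\ge p+2$, the set of eigenvalues of $H_0$ does not depend on $m$. In particular, the gap above the smallest eigenvalue is fixed. By Part 1, a leftmost eigenvector $v$ of the true Hessian satisfies $\|(H_0-\lambda_{\min}(H_0)I)v\|=O_P(\varepsilon_m)$. Hence $v$ is within $O_P(\varepsilon_m)$ of the leftmost eigenspace of $H_0$. Both claims follow. ∎

## D Analysis of Saddles

**Normal form.** Pad all $W_l$, $V_l$ and $R$ with zeros to square matrices of one size. Padding and orthogonal changes of basis in the layers preserve $Q(V)$, $\|V\|$ and $\|\Theta_1\|_F$. They also preserve the norms of the gradient blocks.

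Apply a singular value decomposition to $W_1$, and then polar decompositions to $W_2,\dots,W_L$ in turn. We may thus assume that $W_1=\Sigma=\operatorname{diag}(s_i)\succeq0$ and that every $W_l$ is symmetric positive semidefinite. A balanced network then has $W_l=\Sigma$ for all $l$.

**Lemma 2.** *Let $L\ge3$, and let $W_l=\Sigma$ for all $l$. Let $R$ be any matrix with $R\Sigma^{L-1}=\Sigma^{L-1}R=-\alpha\Sigma$. Then every unit direction $V$ satisfies*

$$-Q(V)\le\|R\|\,L^{\frac L{2L-2}}\,\|\Theta_1\|_F^{\frac{L-2}{L-1}}.\tag{9}$$

*If all nonzero $s_i$ are at least $s_*>0$, then also*

$$-Q(V)\le\sqrt L\,\|R\|\,\|\Theta_1\|_F/s_*.\tag{10}$$

*Proof.* The hypothesis forces $R_{ij}=0$ for $i\ne j$, unless $s_i=s_j=0$. Rotating the input and output spaces inside $\ker\Sigma$, we may assume that $R$ is diagonal. We have $R_{ii}s_i^{L-1}=-\alpha s_i$ for every $i$. With the convention $0^0=1$,

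$$\langle R,\Theta_2\rangle=\sum_{i,j}R_{ii}\sum_{l<k}s_i^{L-1-(k-l)}s_j^{k-l-1}\,V_k(i,j)V_l(j,i).$$

Fix a pair $i\ne j$ with $s_i\le s_j$, and set $a_l=V_l(i,j)$ and $c_l=V_l(j,i)$. This pair contributes

$$2a^\top Kc+\alpha(\|a\|^2+\|c\|^2)\tag{11}$$

to $Q(V)$. Here, with $n=|k-l|$,

$$K_{kl}=\begin{cases}R_{ii}\,s_i^{L-1-n}s_j^{n-1},&k>l,\\0,&k=l,\\R_{jj}\,s_j^{L-1-n}s_i^{n-1},&k<l.\end{cases}$$

A diagonal pair $i=j$ contributes half of (11), with $a=c$.

If $s_j=0$, then $K=0$, because the exponents in each entry sum to $L-2\ge1$. Such a pair contributes a nonnegative amount.

Suppose now that $s_j>0$, and put $q=s_i/s_j\in[0,1]$. The corresponding entries of $\Theta_1$ are

$$X=\Theta_1(i,j)=\sum_ks_i^{L-k}s_j^{k-1}a_k,\qquad Y=\Theta_1(j,i)=\sum_ls_j^{L-l}s_i^{l-1}c_l.$$

The coefficient of $a_kc_l$ in $R_{ii}XY/s_j^L$ equals $K_{kl}$ for $k>l$, and equals $-\alpha q^{n+1}$ for $k\le l$. For $k<l$ we also have $K_{kl}=-\alpha q^{n-1}$. Hence

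$$a^\top Kc=\frac{R_{ii}XY}{s_j^L}-\alpha\,a^\top Bc,\qquad B_{kl}=\begin{cases}0,&k>l,\\-q,&k=l,\\(1-q^2)\,q^{l-k-1},&k<l.\end{cases}$$

If $q=1$, then $B=-I$. If $q<1$, then $B$ is a finite section of the Toeplitz operator with symbol

$$-q+(1-q^2)\sum_{n\ge1}q^{n-1}\zeta^n=\frac{\zeta-q}{1-q\zeta}.$$

This symbol has modulus one on $|\zeta|=1$. In both cases $\|B\|\le1$, so $2\alpha\,a^\top Bc\le\alpha(\|a\|^2+\|c\|^2)$. Thus (11) is at least $-\|R\|(X^2+Y^2)/s_j^L$.

Summing over pairs and writing $s_{ij}=\max(s_i,s_j)$, we obtain

$$-Q(V)\le\|R\|\sum_{i,j:\ s_{ij}>0}\frac{\Theta_1(i,j)^2}{s_{ij}^L}.$$

Let $n_{ij}^2=\sum_lV_l(i,j)^2$, so that $\sum_{i,j}n_{ij}^2=1$. Cauchy–Schwarz gives $|\Theta_1(i,j)|\le\sqrt L\,s_{ij}^{L-1}n_{ij}$. Each summand is therefore bounded by both

$$|\Theta_1(i,j)|^{\frac{L-2}{L-1}}\big(\sqrt L\,n_{ij}\big)^{\frac L{L-1}}\qquad\text{and}\qquad\frac{|\Theta_1(i,j)|\,\sqrt L\,n_{ij}}{s_*}.$$

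Hölder's inequality gives (9) and (10). ∎

**Proof of Theorem 3.** In the normal form, the equations $\nabla_Lf=\nabla_1f=0$ are the hypothesis of Lemma 2. Convexity and (4) give $|\lambda|\le-Q(v)$. Solving (9) for $\|\Theta_1\|_F^2$ and applying (5) with Assumption 1 proves the bound.

For sharpness, take least squares with $k=p=2$, $\alpha=0$ and hidden width one. Let $x$ be bounded and whitened. Let $y=\operatorname{diag}(s^L,1)x+\xi$, where $0<s<1$ and $\xi$ is bounded, centered, independent noise with covariance $\gamma_0I$.

The weights $W_1=(s,0)$, $W_2=\dots=W_{L-1}=s$ and $W_L=(s,0)^\top$ form a balanced critical point with $R=\operatorname{diag}(0,-1)$. Let $a$ and $c$ be the second entries of $V_1$ and $V_L$. The Hessian form is

$$s^{2L-2}(a^2+c^2)-2s^{L-2}ac$$

plus a nonnegative form in the other variables. The leftmost eigenvector has $\lambda=s^{2L-2}-s^{L-2}$ and $\|\Theta_1\|_F^2=s^{2L-2}$. Its variance is therefore $O(|\lambda|^{2+2/(L-2)})$ as $s\to0$. ∎

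**Lemma 3 (Nearly critical points).** *Let $\ell$ be convex, $L\ge3$ and $\alpha>0$. Suppose that $\|R\|\le M$ and $\|W_l\|\le M$ for all $l$. Then there is $C=C(L,M,\alpha)$ such that every unit direction $V$ satisfies*

$$-\nabla^2f[V,V]\le C\big(\|\Theta_1\|_F+\|\nabla f\|^{1/2}\big).$$

*Proof.* Put $g=\|\nabla f\|$. Each term of $\langle R,\Theta_2\rangle$ is bounded by $\|V_k\|_F\|V_l\|_F$ times the operator norms of its other factors. A similar bound holds for $\Theta_1$. So $Q(V)$ and $\Theta_1$ are bounded and Lipschitz in $(W_l,R)$ with respect to operator norms, with constants independent of the widths. In particular, we may assume that $g\le1$.

In the normal form, (6) gives $\|W_{l+1}^2-W_l^2\|\le Cg$. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Hence $\|W_l-\Sigma\|\le C\sqrt g$ for all $l$. The last and first gradient blocks then yield

$$\|R\Sigma^{L-1}+\alpha\Sigma\|+\|\Sigma^{L-1}R+\alpha\Sigma\|\le C\sqrt g.\tag{12}$$

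Define $s_*$ by $Ms_*^{L-2}=\alpha/2$. Let $\Pi$ be the projector onto the coordinates with $s_i<s_*$. From (12),

$$\alpha\|\Sigma\Pi\|\le C\sqrt g+\frac\alpha2\|\Sigma\Pi\|,$$

so $\|\Sigma\Pi\|\le C\sqrt g$. Set

$$\Sigma'=\Sigma(I-\Pi),\qquad R'=\Pi R\Pi-\alpha\,\Sigma^{2-L}(I-\Pi),$$

where the negative power is taken on the range of $I-\Pi$. Multiplying the two matrices in (12) by $\Sigma^{1-L}(I-\Pi)$, on the right and on the left respectively, shows that $\|R-R'\|\le C\sqrt g$.

The pair $(\Sigma',R')$ satisfies the hypothesis of Lemma 2 exactly. Apply (10) to it, and transfer the inequality back using the Lipschitz bounds. Finally, $\nabla^2f[V,V]\ge Q(V)$ by convexity. ∎

## E Proof of Theorem 4

We follow the localization scheme of Ge et al. (2015), Daneshmand et al. (2018) and Jin et al. (2021). We give the details because CNC is available here only near critical points. The constants $c,C>0$ below depend on neither $\epsilon$ nor the widths.

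**Part 1: Confinement.** Let $\Delta$ be a width-independent upper bound for $f$ on $\|w\|\le r_0$. Define $M$ by $\alpha M^2/2=2(\Delta+1)/\delta$.

Multiply each $f_z$ by a smooth radial cutoff that equals one on $\|w\|\le M+1$ and zero on $\|w\|\ge M+2$. The modified losses are nonnegative. Since $\Theta$ is multilinear, their first three derivatives are bounded by a width-independent constant $C_0\ge1$. We analyze SGD on these losses, with $\eta\le1/C_0$. Smoothness gives

$$\mathbf E[f(w_{t+1})\mid w_t]\le f(w_t)-\eta\|\nabla f(w_t)\|^2+C_0^3\eta^2.$$

Choose $T$ with $1/2\le C_0^3\eta^2T\le1$. Then

$$\eta\sum_{t<T}\mathbf E\|\nabla f(w_t)\|^2\le\Delta+1.\tag{13}$$

Moreover, $f(w_t)+C_0^3\eta^2(T-t)$ is a nonnegative supermartingale that starts at a value of at most $\Delta+1$. At the first exit from $\|w\|\le M$ we have $f\ge\alpha M^2/2$. By the maximal inequality, an exit has probability at most $\delta/2$. Without an exit, the modified and original runs coincide.

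**Part 2: Progress in one block.** Set

$$K=\frac{4C_0^3(\Delta+1)}\delta,\qquad\tau=\frac{C_1}\epsilon\log\frac2\epsilon,\qquad \frac{c_1\epsilon^3}{2\tau^4}\le\eta\le\frac{c_1\epsilon^3}{\tau^4}.$$

Here $C_1$ is large and $c_1$ is small, and the constants $c,C$ do not depend on them. Choose $\eta$ so that $N=\tau/\eta$ is an integer, and choose $T$ to be a multiple of $N$.

Call $u$ *bad* if $\|u\|\le M$ and $u$ is not $(\epsilon,\epsilon)$-second-order stationary. We claim that $N$ steps started at a bad point satisfy

$$\frac1N\sum_{t<N}\mathbf E\|\nabla f(w_t)\|^2\ge K\eta.\tag{14}$$

Suppose that (14) fails. Splitting the displacement into its drift and martingale parts gives, for $t\le N$,

$$\mathbf E\|w_t-u\|^2\le2K\tau^2\eta+2C_0^2\tau\eta\le C\tau^2\eta.\tag{15}$$

By smoothness, $\|\nabla f(u)\|^2\le C\tau^2\eta\le Cc_1\epsilon^5$. Since $u$ is bad and $c_1$ is small, its Hessian has a leftmost eigenvector $v$ with eigenvalue $-\beta$, where $\epsilon<\beta\le C_0$.

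The variables $\xi_t=\langle v,\nabla f_{z_t}(u)-\nabla f(u)\rangle$ are i.i.d., centered and bounded by $2C_0$. By Lemma 3, (5) and Assumption 1, their variance is at least $c\beta^2$.

Put $x_t=\langle v,w_t-u\rangle$. Taylor expansion gives

$$x_{t+1}=(1+\eta\beta)x_t-\eta\big(\langle v,\nabla f(u)\rangle+\xi_t+\zeta_t+e_t\big).$$

Here $\zeta_t$ is a martingale difference with $|\zeta_t|\le2C_0\|w_t-u\|$, and $|e_t|\le C_0\|w_t-u\|^2$. With $\omega_t=\eta(1+\eta\beta)^{-t-1}$ and a deterministic number $a$, we obtain

$$(1+\eta\beta)^{-N}x_N=a-\sum_{t<N}\omega_t(\xi_t+\zeta_t+e_t).$$

The weights satisfy $\sum\omega_t\le1/\beta$ and $\eta/(6\beta)\le\sum\omega_t^2\le\eta/(2\beta)$.

Let $\Xi=\sum\omega_t\xi_t$. Then $\mathbf E\Xi^2\ge c\eta\beta$ and

$$\mathbf E\Xi^4\le3(\mathbf E\Xi^2)^2+4C_0^2\eta^2\,\mathbf E\Xi^2\le4(\mathbf E\Xi^2)^2.$$

Hölder's inequality gives $\mathbf E|\Xi|\ge\frac12(\mathbf E\Xi^2)^{1/2}$. As $\Xi$ is centered, $\mathbf E|a-\Xi|\ge\frac12\mathbf E|\Xi|$. By (15), the sums involving $\zeta_t$ and $e_t$ have expected absolute value at most $C\tau^2\eta/\beta$. For small $c_1$ we conclude that

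$$(1+\eta\beta)^{-N}\,\mathbf E|x_N|\ge c\sqrt{\eta\beta}-\frac{C\tau^2\eta}{\beta}\ge\frac c2\sqrt{\eta\epsilon}.$$

On the other hand, (15) bounds the left side by $C\tau e^{-\epsilon\tau/2}\sqrt\eta$. For large $C_1$ the two bounds contradict each other. This proves (14).

**Part 3: Probabilistic bound.** Apply (14) conditionally at the start of each block, and compare with (13). The expected fraction of bad points among $w_0,w_N,\dots,w_{T-N}$ is at most

$$\frac{\Delta+1}{K\eta^2T}\le\frac\delta2.$$

Adding the exit probability from Part 1 gives a failure probability of at most $\delta$. Finally, $T=O(\eta^{-2})=O(\epsilon^{-14}\log^8(2/\epsilon))$. ∎
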